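\documentclass[]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exam}{Example}
\newtheorem*{remk}{Remark}

\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\lr}{\le_{\mathrm{lr}}}
\newcommand{\Cop}{\mathfrak{C}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Inv}{Inv}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\begin{frontmatter}
\title{Total positivity and the optimal shuffles of a copula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The $*$-norm of a copula is the supremum of the Sobolev norms of its two-sided shuffles. We ask when shuffling gains nothing. Using a four-point formula for Chatterjee's coefficient, we show that the two norms agree on every totally positive (TP$_2$) copula, with or without a density. A converse holds in hereditary form: the norms agree on all truncations of a copula to Borel rectangles if and only if the copula is assembled from totally positive blocks, possibly reflected, and a mutually completely dependent part. For these copulas we also determine which shuffles attain the supremum. If a copula is only assumed to be stochastically increasing in both variables, then shuffling multiplies its Siburg--Stoimenov measure $\omega$ by at most $3\sqrt{\log(1+\omega^{-2})}$, and this factor is sharp up to a constant.
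\end{abstract}
\end{frontmatter}

\section{Introduction}

A copula forgets the scales of two continuous random variables but remembers the order of their values. So does the measure of dependence $\omega(C)=\sqrt3\norm{C-\Pi}$, which Siburg and Stoimenov \cite{SS} built from the Sobolev norm. To remove the order as well, Ruankong, Santiwipanont and Sumetkijakan \cite{RSS} introduced the $*$-norm $\norm{C}_*$, the supremum of $\norm{U*C*V}$ over all invertible copulas $U$ and $V$, together with a corresponding measure $\omega_*$. They found that the two norms differ in general and that they agree on convex sums of $\Pi$ and an invertible copula. They also computed that cyclic shuffles lower the Sobolev norm of a Farlie--Gumbel--Morgenstern copula other than $\Pi$. This leads to the question studied here. \emph{Which kind of dependence guarantees that the given order is already the best one, so that $\norm{C}_*=\norm{C}$?}

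The square of $\omega$ is the average over the two directions of the coefficient $\xi$ of Dette, Siburg and Stoimenov \cite{DSS} and Chatterjee \cite{Cha}. The effect on $\xi$ of changing the predictor is well understood: rearranging it has no effect, and adding noise to it cannot increase $\xi$. See Strothmann et al.~\cite{SDS} and Ansari and Rockel \cite{AR}. These results, like Siburg's recent decomposition of $\xi$ \cite{Sib}, keep the order of the response fixed, whereas the $*$-norm requires an optimization over that order. This is a continuous minimum linear arrangement problem. For matrices, Laurent and Seminaroti \cite{LS} showed that the identity solves the problem when the weights decrease away from the diagonal, but even Gaussian copula densities lack this property. In the Gaussian case one can use instead Borell's theorem \cite{Bor} that half-lines are the most predictable sets of a given measure. We shall see that Borell's property does not extend to totally positive copulas. The closest precedents for our answer concern contingency tables. There, total positivity makes the given order of the categories the one selected by correspondence analysis (Schriever \cite{Sch}) and by its rank-based variant \cite{KPR}.

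We prove that $\norm{C}_*=\norm{C}$ for every copula that is totally positive of order two. The main step is to write $\xi$ as an average, over pairs of conditional distributions, of a two-sample functional due to Lehmann \cite{Leh}. The likelihood ratio order then maximizes all terms of the average at once. Total positivity survives conditioning on a rectangle, and we show that it accounts for every equality of norms that is stable in this sense. The two norms agree on all truncations of $C$ to Borel rectangles if and only if $C$ consists of totally positive blocks, possibly reflected, and a mutually completely dependent part. No regularity is assumed. We do not give a criterion for equality at a single copula without reference to its truncations.

One might expect stochastic monotonicity to be enough. It is not, even up to a constant. Among copulas that are stochastically increasing in both variables and have $\omega=w\in(0,1]$, the supremum of $\omega_*$ is of exact order $w\sqrt{\log(1+w^{-2})}$.

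Section 2 fixes the notation and recalls the likelihood ratio order. Section 3 treats the shuffling problem for two distributions. The equality of norms and its converse are proved in Section 4, and the logarithmic bound in Section 5. In Section 6 we deduce a data processing inequality that acts on both variables, and we evaluate $\omega_*$ on some classical families.

\section{Basics of copulas and the likelihood ratio order}

Let $\Cop$ be the set of bivariate copulas and $m$ be Lebesgue measure. As usual $\Pi(x,y)=xy$, $M(x,y)=\min(x,y)$, $W(x,y)=\max(x+y-1,0)$ and $C^\top(x,y)=C(y,x)$. The copula of continuous random variables $X,Y$ is $C_{X,Y}$, and $(X,Y)\sim C$ means that $C$ is their joint distribution function. The $*$-product \cite{DNO} and the Sobolev norm are
\[
A*B(x,y)=\int_0^1\partial_2A(x,t)\,\partial_1B(t,y)\,dt,\qquad
\norm{C}^2=\iint_{[0,1]^2}\abs{\nabla C}^2 .
\]
The group $\Inv\Cop$ of invertible copulas consists of the copulas $C_{Y,g(Y)}$, where $Y$ is continuous and $g$ is a Borel bijection. One may take $Y$ uniform on $[0,1]$ and $g$ measure-preserving. Moreover, $C_{X,Y}*C_{Y,g(Y)}=C_{X,g(Y)}$. See \cite[Sections 2--4]{RSS}. Following \cite{RSS,SS}, put
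\begin{gather*}
\norm{C}_*=\sup_{U,V\in\Inv\Cop}\norm{U*C*V},\\
\omega(C)^2=3\norm{C}^2-2=3\norm{C-\Pi}^2,\qquad \omega_*(C)^2=3\norm{C}_*^2-2 .
\end{gather*}
We shall also use the one-sided quantities
\[
\xi(C)=6\iint(\partial_1C)^2-2=6\iint\bigl(\partial_1C(x,y)-y\bigr)^2dx\,dy
\]
and $\xi_*(C)=\sup_{V\in\Inv\Cop}\xi(C*V)$. Clearly $2\omega(C)^2=\xi(C)+\xi(C^\top)$.

\begin{lem}\label{lem:split}
Let $A,B,C\in\Cop$.
\begin{enumerate}
\item $\xi(A*C)\le\xi(C)$, with equality if $A$ is invertible.
\item $2\omega_*(C)^2=\xi_*(C)+\xi_*(C^\top)$.
\item $\xi(A*C*B)\le\xi_*(C)$ and $\norm{A*C*B}\le\norm{C}_*$.
\end{enumerate}
\end{lem}

\begin{proof}
1. This is the known inequality for the predictor. If $(X',X)\sim A$, then $\partial_1(A*C)(X',y)=\E[\partial_1C(X,y)\mid X']$, and Jensen's inequality applies. For invertible $A$, apply it also to the inverse.

2. By 1., $2\omega(U*C*V)^2=\xi(C*V)+\xi(C^\top*U^\top)$, so the suprema over $U$ and $V$ separate.

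3. By \cite{MST}, there are shuffles of Min $S_n$ converging uniformly to $B$. Pointwise convergence of copulas implies, for each $y$, weak convergence in $L^2$ of the uniformly bounded derivatives $\partial_1(\cdot,y)$. Hence $C*S_n\to C*B$ pointwise, and in turn $\partial_1(C*S_n)(\cdot,y)\to\partial_1(C*B)(\cdot,y)$ weakly. Lower semicontinuity of the $L^2$ norm and Fatou's lemma give $\xi(C*B)\le\xi_*(C)$. Both claims now follow from 1.\ and 2.
\end{proof}

Let $\PP$ be the compact metrizable space of probability measures on $[0,1]$ with the weak topology, and write $gP$ for the image of $P$ under a map $g$. For sets, $E<E'$ means that every point of $E$ is smaller than every point of $E'$. The \emph{likelihood ratio order} $P\lr Q$ is defined by
\[
P(E')Q(E)\le P(E)Q(E')\quad\text{for all Borel sets } E<E'.
\]
It is evidently preserved by nondecreasing maps and by conditioning on a common set. We call $P$ and $Q$ \emph{comparable} if $P\lr Q$ or $Q\lr P$. A distribution $\mu$ on the plane is \emph{totally positive} (of order two) if
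\[
\mu(E\times F')\,\mu(E'\times F)\le\mu(E\times F)\,\mu(E'\times F')
\]
for all Borel sets $E<E'$ and $F<F'$. We use the same term for random pairs and for copulas. A TP$_2$ density is sufficient but not necessary, as $M$ shows.

\begin{thm}[{D\"umbgen and M\"osching \cite[Section 2 and Theorem 13]{DM}}]\label{thm:DM}\leavevmode
\begin{enumerate}
\item $P\lr Q$ if and only if $Q$ has a nondecreasing density with respect to $P+Q$.
\item The relation $\lr$ is a partial order, is closed under weak convergence, and implies the usual stochastic order.
\item Let $X$ be uniform on an open interval. Then $(X,Y)$ is totally positive if and only if the laws of $Y$ given $X=x$ can be chosen $\lr$-nondecreasing in $x$ on that interval.
\end{enumerate}
\end{thm}

Throughout, $K_x$ is the law of $Y$ given $X=x$, and $K^y$ is the law of $X$ given $Y=y$. If $(X,Y)\sim C$, then $\partial_1C(x,y)=K_x([0,y])$ almost everywhere.

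\begin{defn}
A copula $C$ is \emph{likelihood ordered} if, for $(X,Y)\sim C$, the laws $K_x$ and $K_{x'}$ are comparable for almost every $(x,x')$.
\end{defn}

The direction of the comparison may depend on $(x,x')$. If $C$ is totally positive, then both $C$ and $C^\top$ are likelihood ordered.

Let $\Gamma\subseteq\PP$ denote the support of the law of the random measure $K_X$. The comparable pairs form a closed subset of $\PP\times\PP$. So if $C$ is likelihood ordered, then any two elements of $\Gamma$ are comparable. In particular, $K_x$ and $K_{x'}$ are then comparable for \emph{all} $x,x'$ in a set of full measure.

\section{Shuffles of two distributions}

Given $P,Q\in\PP$, draw two points from $P$ and two from $Q$, all independently. Sort the four points, breaking ties uniformly at random. Let $s(P,Q)$ be the probability that the two pairs are \emph{separated}, that is, that one pair occupies the first two places. This is the functional behind Lehmann's two-sample test \cite{Leh}. Let $\PP_0$ be the set of laws in $\PP$ with no atom at a dyadic rational.

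\begin{lem}\label{lem:four}
Let $X,Y$ be continuous random variables with values in $[0,1]$, and let $X'$ be an independent copy of $X$. Almost surely, $K_X$ and $K_{X'}$ belong to $\PP_0$ and have no common atom. Furthermore,
\begin{equation}\label{eq:four}
\xi(C_{X,Y})=\tfrac32\,\E\,s(K_X,K_{X'})-\tfrac12 .
\end{equation}
\end{lem}

\begin{proof}
Given $X$ and $X'$, draw $Y_1,Y_2$ from $K_X$ and $Y_3,Y_4$ from $K_{X'}$ independently. The pairs $(Y_1,Y_2)$ and $(Y_3,Y_4)$ are independent, and each $Y_i$ has the law of $Y$. Hence, almost surely, no $Y_i$ is dyadic and there is no tie across the pairs. This proves the first claim.

A continuous distribution function is strictly increasing on a set of full measure for its own law. So in proving \eqref{eq:four} we may assume that $(X,Y)\sim C$. Count the points that lie between the two points of the other pair. The count is $0$ if the pairs are separated, and it is $2$ if they are interlaced or nested. Each point is uniform and independent of the other pair, so taking expectations gives
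\[
2\bigl(1-\E\,s(K_X,K_{X'})\bigr)=4\,\E\abs{Y_1-Y_2}.
\]
Finally, $\E\abs{Y_1-Y_2}=2\iint\partial_1C\,(1-\partial_1C)=(1-\xi(C))/3$.
\end{proof}

In the definition of $\xi$, the conditional laws are tied together by an integration against the marginal law of $Y$. In \eqref{eq:four} each term involves only two of them, and so the terms can be maximized one at a time.

For $P,Q\in\PP$, put $R=(P+Q)/2$ and write $P=(1-h)R$ and $Q=(1+h)R$ with $\abs h\le1$. Let $\theta$ be the quantile function of $R$. We call $k=h\circ\theta$ the \emph{profile} of $(P,Q)$. The nondecreasing map $\theta$ sends $(1-k)m$ to $P$ and $(1+k)m$ to $Q$. Both densities are constant on any interval that $\theta$ collapses to an atom, so points falling in such an interval come in uniformly random order. Therefore $s(P,Q)=s((1-k)m,(1+k)m)$.

Let $\Sigma=\set{0<t_1<t_2<t_3<t_4<1}$ and $k_i=k(t_i)$. Summing over the ways to label four sorted points, we obtain
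\begin{equation}\label{eq:S}
s(P,Q)=S(k):=4\int_\Sigma w(k_1,k_2\mid k_3,k_4)\,dt,
\end{equation}
where
\[
w(a,b\mid c,d)=(1-a)(1-b)(1+c)(1+d)+(1+a)(1+b)(1-c)(1-d).
\]
The weight $w$ depends only on how its four arguments are split into two pairs. Let $w_*(a,b,c,d)$ be its maximum over the three splittings, and define
\[
s_*(P,Q)=S_*(k):=4\int_\Sigma w_*(k_1,k_2,k_3,k_4)\,dt .
\]

\begin{lem}\label{lem:two}
Let $P,Q\in\PP$.
\begin{enumerate}
\item $s_*(gP,gQ)=s_*(P,Q)$ for every Borel bijection $g$ of $[0,1]$.
\item $s(P,Q)\le s_*(P,Q)$, with equality if and only if $P$ and $Q$ are comparable.
\end{enumerate}
\end{lem}

\begin{proof}
1. Since $w_*$ is symmetric, $S_*(k)=\frac16\int_{[0,1]^4}w_*(k_1,k_2,k_3,k_4)\,dt$. This depends only on the distribution of $k$ under $m$. That is the distribution of $h$ under $R$, which a Borel bijection does not change.

2. The inequality is clear. Expanding the products gives
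\begin{align*}
w(a,b\mid c,d)-w(a,c\mid b,d)&=4(c-b)(d-a),\\
w(a,b\mid c,d)-w(a,d\mid b,c)&=4(d-b)(c-a).
\end{align*}
Hence $S(k)=S_*(k)$ if and only if
\begin{equation}\label{eq:signs}
(k_3-k_2)(k_4-k_1)\ge0\quad\text{and}\quad(k_4-k_2)(k_3-k_1)\ge0\quad\text{a.e.\ on }\Sigma.
\end{equation}
This holds when $k$ is monotone, and so when $P$ and $Q$ are comparable.

Conversely, assume \eqref{eq:signs} and fix $t\in(0,1)$. Then
\[
\bigl(k(v)-k(u)\bigr)\bigl(k(v')-k(u')\bigr)\ge0\quad\text{for a.e.\ } u,u'<t<v,v'.
\]
So on $(0,t)\times(t,1)$ the function $k(v)-k(u)$ is a.e.\ nonnegative or a.e.\ nonpositive. Let $T_+$ and $T_-$ be the sets of $t$ for which these two alternatives hold. They cover $(0,1)$. They are also closed in $(0,1)$, because $t_n\to t$ implies that the rectangles $(0,t_n)\times(t_n,1)$ cover $(0,t)\times(t,1)$. If they meet, then $k$ is a.e.\ constant. Otherwise one of them is all of $(0,1)$, by connectedness. In both cases $k(v)-k(u)$ has one weak sign for a.e.\ $u<v$. Thus $(1-k)m$ and $(1+k)m$ are comparable, and so are their images $P$ and $Q$.
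\end{proof}

For the converse theorem we need to know that simple shuffles suffice. A \emph{dyadic permutation of order $n$} is a bijection of $[0,1]$ that fixes $1$ and permutes the cells $E_i=[(i-1)2^{-n},i2^{-n})$ by translations.

\begin{lem}\label{lem:dyadic}
Let $P,Q\in\PP_0$.
\begin{enumerate}
\item $s_*(P,Q)$ is the supremum of $s(gP,gQ)$ over all dyadic permutations $g$.
\item If $g$ is a dyadic permutation of order $n$, then
\[
\abs{s(gP,gQ)-s(P,Q)}\le4\sum_{i=1}^{2^n}\abs{P(E_i)-Q(E_i)}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
The profile of $(gP,gQ)$ is obtained by cutting $k$ into its restrictions to the intervals $\theta^{-1}(E_i)$ and reordering these pieces as $g$ reorders the cells. Write it as $k\circ\sigma_g$, where $\sigma_g$ is an interval exchange.

1. Let $h_n$ be the conditional expectation of $h$ under $R$ given the cells of order $n$, and put $k^{(n)}=h_n\circ\theta$. By martingale convergence, $k^{(n)}\to k$ in $L^1(m)$. Let $g_n$ sort the cells by the value of $h_n$. Then $k^{(n)}\circ\sigma_{g_n}$ is monotone, so $S(k^{(n)}\circ\sigma_{g_n})=S_*(k^{(n)})$. Both $S$ and $S_*$ are $L^1$-Lipschitz on functions bounded by $1$. Therefore $s(g_nP,g_nQ)=S(k\circ\sigma_{g_n})\to S_*(k)$. The reverse inequality is in Lemma \ref{lem:two}.

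2. Put $H(t)=\int_0^tk$. The distribution functions of $(1-k)m$ and $(1+k)m$ are $F=t-H$ and $G=t+H$. Counting points as in Lemma \ref{lem:four}, and using $dF+dG=2\,dt$ and $\int F(1-F)\,dF=\int G(1-G)\,dG=\frac16$, we get
\[
1-S(k)=2\int F(1-F)\,dG+2\int G(1-G)\,dF=\frac23-8\int_0^1H^2dt .
\]
This is Lehmann's identity $S(k)=\frac13+8\int H^2$. Reordering the pieces changes $H$ on each piece by a constant of modulus at most $\frac12\sum_i\abs{P(E_i)-Q(E_i)}$. Since $\abs H\le\frac12$ before and after the reordering, the claim follows.
\end{proof}

\begin{remk}
By Lehmann's identity, the inequality in Lemma \ref{lem:two} says that $\int H^2$ is largest when $H'$ is rearranged monotonically. For a single function this is a statement of a classical type in symmetrization. It is formula \eqref{eq:four} that turns it into a statement about copulas.
\end{remk}

\section{Copulas with equal Sobolev norm and $*$-norm}

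\begin{thm}\label{thm:ineq}
Let $C$ be likelihood ordered and $V\in\Inv\Cop$. Then $\xi(C*V)\le\xi(C)$, with equality if and only if $C*V$ is likelihood ordered. In particular, $\norm{C}_*=\norm{C}$ for every totally positive copula $C$.
\end{thm}

\begin{proof}
Let $(X,Y)\sim C$ and $V=C_{Y,g(Y)}$ with $g$ a measure-preserving Borel bijection. The conditional laws of $C*V$ are the measures $gK_x$. By Lemma \ref{lem:two}, for almost every $(x,x')$,
\[
s(gK_x,gK_{x'})\le s_*(gK_x,gK_{x'})=s_*(K_x,K_{x'})=s(K_x,K_{x'}),
\]
with equality exactly when $gK_x$ and $gK_{x'}$ are comparable. Now integrate and use \eqref{eq:four}. For the last claim, apply the result to $C$ and $C^\top$ and use Lemma \ref{lem:split}(2).
\end{proof}

The theorem needs both the integration over all thresholds and the exponent two.

\begin{exam}
Let $C$ be the ordinal sum of three copies of $\Pi$ on consecutive intervals of lengths $l_1,l_2,l_3$. It is totally positive. The choices $(\frac25,\frac15,\frac25)$ and $(\frac15,\frac25,\frac25)$ give copulas that are two-sided shuffles of each other.

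At the threshold $y=\frac15$, the integral $\int_0^1(\partial_1C(x,y)-y)^2dx$ equals $\frac3{50}$ for the first and $\frac8{50}$ for the second. So half-lines need not be the most predictable sets, and there is no analogue of Borell's theorem. A direct integration also gives
\[
\iint\abs{\partial_1C(x,y)-y}\,dx\,dy=\sum_{i=1}^3l_i^2(1-l_i)+l_1l_2l_3\Bigl(2-\frac{l_2}{1-l_2}\Bigr),
\]
which differs between the two copulas. Hence the inequality of Theorem \ref{thm:ineq} fails for the $L^1$ analogue of $\xi$, which is Trutschnig's measure \cite{Tru}.
\end{exam}

The direct converse of Theorem \ref{thm:ineq} is false. For $0<\alpha<1$, the copula $\alpha M+(1-\alpha)\Pi$ has equal norms by \cite[Example 4]{RSS}, but it is not likelihood ordered. We now show that such an equality is always destroyed by conditioning.

\begin{defn}
Let $(X,Y)\sim C$, and let $E,F$ be Borel sets such that the event $\set{X\in E,\,Y\in F}$ has positive probability. The \emph{truncation} $C|_{E\times F}$ is the copula of $(X,Y)$ conditioned on this event.
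\end{defn}

The conditioned marginals are absolutely continuous, so this copula is unique.

\begin{prop}\label{prop:hered}
If $C$ is likelihood ordered, then so are all its truncations. Conversely, if $\xi_*(D)=\xi(D)$ for every truncation of the form $D=C|_{E\times[0,1]}$, then $C$ is likelihood ordered.
\end{prop}

\begin{proof}
The conditional laws of $C|_{E\times F}$ are the images of the laws $K_x(\,\cdot\mid F)$ under one nondecreasing map. This proves the first claim.

Suppose that $C$ is not likelihood ordered. By Lemma \ref{lem:four}, there are $P,Q\in\Gamma\cap\PP_0$ that are not comparable and have no common atom. By Lemmas \ref{lem:two} and \ref{lem:dyadic}(1), there is a dyadic permutation $g$ such that the symmetric function
\[
\Delta(P',Q')=s(gP',gQ')-s(P',Q')
\]
satisfies $\Delta(P,Q)=3c>0$.

The functional $s$ is continuous at every pair without a common atom. Indeed, it lies between the probability of strict separation, which is an open condition on the four points, and that of weak separation, which is a closed one. At such a pair these two probabilities agree. Also, $P'\mapsto gP'$ is continuous at every point of $\PP_0$. So $\Delta$ is continuous at $(P,Q)$. Moreover, Lemma \ref{lem:dyadic}(2) shows that $\Delta(P',P'')\to0$ when $P',P''\in\PP_0$ both tend to $P$, or both tend to $Q$. We can therefore choose disjoint neighbourhoods $N_P$ and $N_Q$ of $P$ and $Q$, open in $\PP_0$, such that
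\[
\Delta>2c\ \text{ on }N_P\times N_Q,\qquad\abs\Delta<c\ \text{ on }(N_P\times N_P)\cup(N_Q\times N_Q).
\]

Since $P,Q\in\Gamma$, the sets $\set{x\colon K_x\in N_P}$ and $\set{x\colon K_x\in N_Q}$ have positive measure. Choose a Borel subset of each, of the same positive measure, and let $E$ be their union. Condition on $X\in E$, and let $D$ and $V$ be the copulas of $(X,Y)$ and $(Y,g(Y))$ under the conditioned law. Then $D=C|_{E\times[0,1]}$ and $V$ is invertible. By \eqref{eq:four},
\[
\xi(D*V)-\xi(D)=\frac{3}{2m(E)^2}\iint_{E\times E}\Delta(K_x,K_{x'})\,dx\,dx'\ge\frac32\Bigl(c-\frac c2\Bigr)>0.
\]
Thus $\xi_*(D)>\xi(D)$.
\end{proof}

It remains to describe the copulas that are likelihood ordered in both directions.

\begin{defn}\label{def:block}
Let $(X,Y)\sim C$. We call $C$ \emph{blockwise totally positive} if there are pairwise disjoint open intervals $I_j$ and pairwise disjoint open intervals $J_j$ in $[0,1]$, indexed by the same countable and possibly empty set, such that:
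\begin{enumerate}
\item[(i)] for each $j$, the events $\set{X\in I_j}$ and $\set{Y\in J_j}$ agree almost surely;
\item[(ii)] for each $j$, conditionally on this event, $(X,Y)$ or $(X,-Y)$ is totally positive;
\item[(iii)] outside these events, each of $X$ and $Y$ is almost surely a Borel function of the other.
\end{enumerate}
\end{defn}

With no blocks we get the invertible copulas. With the single block $(0,1)^2$ we get the totally positive copulas and their reflections.

To recover the blocks we use a quantity that does not refer to the order of $[0,1]$. Let $d(P,Q)\in[0,1]$ be the total variation distance between $P\otimes Q$ and $Q\otimes P$. It vanishes exactly when $P=Q$, and it equals $1$ when $P$ and $Q$ are mutually singular. In the notation of Section 3, $P\otimes Q-Q\otimes P$ has density $2(h(v)-h(u))$ with respect to $R\otimes R$. Hence
\begin{equation}\label{eq:d}
d(P,Q)=\iint\sgn(v-u)\,P(du)\,Q(dv)\quad\text{if }P\lr Q .
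\end{equation}
We say that $Q$ lies \emph{between} $P$ and $Q'$ if $P\lr Q\lr Q'$ or $Q'\lr Q\lr P$.

\begin{lem}\label{lem:d}
If $Q$ lies between $P$ and $Q'$, then $d(P,Q)\le d(P,Q')$. The inequality is strict if $Q\ne Q'$ and $d(P,Q)<1$.
\end{lem}

\begin{proof}
By reflection we may assume that $P\lr Q\lr Q'$. Put $\nu=Q-Q'$, which is nonnegative on initial intervals of $[0,1]$. By \eqref{eq:d},
\[
d(P,Q')-d(P,Q)=\int\bigl(\nu([0,u))+\nu([0,u])\bigr)\,P(du)\ge0 .
\]
Suppose that equality holds and $Q\ne Q'$. With respect to $Q+Q'$, the measure $\nu$ has a nonincreasing density with integral zero which is not a.e.\ zero. So an initial interval $L$ has $\nu(L)=0$ only if $Q(L)=Q'(L)\in\set{0,1}$. Thus, for $P$-a.e.\ $u$, one of the following holds:
\[
Q([0,u])=0,\qquad Q=Q'=\delta_u,\qquad Q([0,u))=1 .
\]
The second case is excluded. The points $u$ of the third kind form a $Q$-null final interval, which is $P$-null because $P$ is stochastically smaller than $Q$. So the first case holds $P$-a.e., and \eqref{eq:d} gives $d(P,Q)=1$.
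\end{proof}

\begin{prop}\label{prop:block}
Both $C$ and $C^\top$ are likelihood ordered if and only if $C$ is blockwise totally positive.
\end{prop}

\begin{proof}
($\Leftarrow$) For a.e.\ $x,x'$ in the same $I_j$, the laws $K_x$ and $K_{x'}$ are comparable by Theorem \ref{thm:DM}(3). For a.e.\ $x\in I_j$ the law $K_x$ is carried by $J_j$, and for a.e.\ $x\notin\bigcup I_j$ it is a point mass outside $\bigcup J_j$. So for almost every remaining pair, the two laws are equal or one lies entirely to the left of the other. Hence $C$ is likelihood ordered, and by symmetry so is $C^\top$.

($\Rightarrow$) Let $(X,Y)\sim C$. We proceed in four steps.

\smallskip\noindent\textbf{$\bullet$ Sorting $X$.}
Any two elements of $\Gamma$ are comparable, so the mean is a continuous, strictly increasing function on the compact chain $\Gamma$. Let $Z=\E[Y\mid X]$ be the mean of $K_X$. Then $K_X$ is a Borel, $\lr$-increasing function of $Z$. It follows that $X$ and $Y$ are conditionally independent given $Z$. Integrating the inequality that defines $\lr$ shows that $(Z,Y)$ is totally positive. By Theorem \ref{thm:DM}(3), the laws $L^y$ of $Z$ given $Y=y$ can be chosen $\lr$-nondecreasing in $y$.

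For a.e.\ $y$, the law $L^y$ is the image of $K^y$ under a fixed map, and $K^y$ is the image of $L^y$ under a fixed Markov kernel, namely the law of $X$ given $Z$. Neither operation increases total variation distance. So there is a set $G\subseteq(0,1)$ of full measure such that
\[
d(y,y'):=d(K^y,K^{y'})=d(L^y,L^{y'})\quad\text{for all }y,y'\in G .
\]
Since $C^\top$ is likelihood ordered, we may also assume that the laws $K^y$, $y\in G$, are pairwise comparable.

\smallskip\noindent\textbf{$\bullet$ Finding the intervals.}
Let $\mathcal S$ be the $\sigma$-algebra of events that agree almost surely both with an event of $\sigma(X)$ and with an event of $\sigma(Y)$. The set $T$ of all $t\in[0,1]$ with $\set{Y\le t}\in\mathcal S$ is closed and contains $0$ and $1$. Let $J_j$ be the components of its complement. We claim that
\begin{equation}\label{eq:local}
\text{every $t\notin T$ has a neighbourhood $N$ with $d<1$ on $(N\cap G)^2$.}
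\end{equation}
By Lemma \ref{lem:d} applied to the laws $L^y$, it suffices to find $y<t<y'$ in $G$ with $d(y,y')<1$. Suppose there are no such points. Let $\alpha$ and $\beta$ be the laws of $Z$ given $Y<t$ and given $Y>t$. By \eqref{eq:d}, $\alpha\otimes\beta$ is carried by $\set{u<v}$. So $\alpha$ and $\beta$ are mutually singular, since a nonzero common part would charge $\set{u\ge v}$. Then $\set{Y\le t}$ agrees almost surely with an event of $\sigma(Z)\subseteq\sigma(X)$, which contradicts $t\notin T$.

\smallskip\noindent\textbf{$\bullet$ Matching the intervals.}
Each event $\set{Y\in J_j}$ belongs to $\mathcal S$. If $\set{Y\in F}=\set{X\in E}$ almost surely, then $K^y(E)=\mathbf 1_F(y)$ a.e., and hence $d(y,y')=1$ for a.e.\ $y\in F$ and $y'\notin F$. By \eqref{eq:local}, $\mathbf 1_F$ is a.e.\ constant near each point of $J_j$, and therefore on $J_j$. Thus $\set{Y\in J_j}$ is an atom of $\mathcal S$.

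For $t\in[0,1]$, put $t'=\max(T\cap[0,t])$. The event $\set{Y\in T,\,Y\le t}$ equals $\set{Y\le t'}\setminus\bigcup_j\set{Y\in J_j}$, so it belongs to $\mathcal S$. Therefore, on $\set{Y\in T}$, the variable $Y$ is almost surely a function of $X$, and this event contains no atom of $\mathcal S$. So the events $\set{Y\in J_j}$ are exactly the atoms of $\mathcal S$. Exchanging $X$ and $Y$ describes the same atoms as events $\set{X\in I_j}$ for disjoint open intervals $I_j$, outside which $X$ is a function of $Y$. This proves (i) and (iii).

\smallskip\noindent\textbf{$\bullet$ Monotonicity in a block.}
Let $y_1<y_2<y_3$ be points of $G$ such that $d(y_1,y_2)$ and $d(y_2,y_3)$ lie in $(0,1)$. Lemma \ref{lem:d}, applied to the laws $L^y$, gives
\[
d(y_1,y_3)>\max\set{d(y_1,y_2),\,d(y_2,y_3)}.
\]
One of the three laws $K^{y_i}$ lies between the other two. By Lemma \ref{lem:d} and the last display, it can be neither $K^{y_1}$ nor $K^{y_3}$. So it is $K^{y_2}$.

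By \eqref{eq:local} and compactness, any finite subset of $G\cap J_j$ can be enlarged to a sequence $y_0<\dots<y_n$ in $G\cap J_j$ with $d(y_{i-1},y_i)<1$ for all $i$. Delete each $y_i$ with $K^{y_i}=K^{y_{i-1}}$. The preceding paragraph then applies to all consecutive triples, so the laws $K^{y_i}$ form a monotone sequence. This remains true when the deleted points are restored. Hence $y\mapsto K^y$ is $\lr$-monotone on every finite subset of $G\cap J_j$, and so on all of $G\cap J_j$. Integration gives (ii).
\end{proof}

\begin{thm}\label{thm:main}
For any copula $C$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\norm{D}_*=\norm{D}$ for every truncation $D$ of $C$.
\item[(b)] $C$ and $C^\top$ are likelihood ordered.
\item[(c)] $C$ is blockwise totally positive.
\end{enumerate}
If they hold and $U,V\in\Inv\Cop$, then $\norm{U*C*V}=\norm{C}$ if and only if $U*C*V$ is blockwise totally positive.
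\end{thm}

\begin{proof}
By Lemma \ref{lem:split}(2), $\norm{D}_*=\norm{D}$ holds exactly when $\xi_*=\xi$ at both $D$ and $D^\top$. So (a) and (b) are equivalent by Theorem \ref{thm:ineq} and Proposition \ref{prop:hered}. The equivalence of (b) and (c) is Proposition \ref{prop:block}.

Assume (b). Since $2\omega(U*C*V)^2=\xi(C*V)+\xi(C^\top*U^\top)$, Theorem \ref{thm:ineq} shows that $\norm{U*C*V}=\norm C$ exactly when $C*V$ and $C^\top*U^\top$ are likelihood ordered. Left multiplication by an invertible copula only relabels the conditional laws. So this condition says that $U*C*V$ satisfies (b).
\end{proof}

\begin{cor}\label{cor:strict}
Suppose that $C$ has a positive density $c$ on $(0,1)^2$ such that $c(x,y)c(x',y')>c(x,y')c(x',y)$ whenever $x<x'$ and $y<y'$. Let $U,V\in\Inv\Cop$. Then $\norm{U*C*V}<\norm{C}$ unless $U,V\in\set{M,W}$.
\end{cor}

\begin{proof}
Suppose that the norms are equal, and write $V=C_{Y,g(Y)}$ with $g$ measure-preserving. Then $gK_x$ and $gK_{x'}$ are comparable for some $x<x'$ at which the conditional laws have densities $c(x,\cdot)$ and $c(x',\cdot)$. Their likelihood ratio is $r\circ g^{-1}$, where $r=c(x',\cdot)/c(x,\cdot)$ is strictly increasing. So $g^{-1}$ is monotone on a set of full measure. Being measure-preserving, it is a.e.\ equal to $y$ or to $1-y$. The same argument applies to $U$.
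\end{proof}

\section{Stochastically increasing copulas}

A copula is \emph{conditionally increasing} if each of the two variables is stochastically increasing in the other. Equivalently, it is concave in each variable separately. Total positivity implies this property. We now determine, up to constants, how much shuffling can gain in this larger class.

For a copula $C$, define a contraction $\mathcal T$ of $L^2[0,1]$ by $\mathcal Tf(x)=\int f\,dK_x-\int f\,dm$. If $V=C_{Y,g(Y)}$ with $g$ measure-preserving, then
\begin{equation}\label{eq:levels}
\xi(C*V)=6\int_0^1\norm{\mathcal T\mathbf 1_{\set{g\le t}}}_2^2\,dt .
\end{equation}
For $0<p<1$, let $\Lambda_p(t)=\min\{t/p,(1-t)/(1-p)\}$. Note that $\int_0^1\Lambda_p^2=\frac13$.

\begin{thm}\label{thm:upper}
Let $C\ne\Pi$ be conditionally increasing, and write $\xi=\xi(C)$ and $\omega=\omega(C)$. Then
\[
\xi_*(C)\le\tfrac{15}2\,\xi\log(1+\xi^{-1})\qquad\text{and}\qquad
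\omega_*(C)\le3\,\omega\sqrt{\log(1+\omega^{-2})}.
\]
\end{thm}

\begin{proof}
Put
\[
G(u,v)=\langle\mathcal T\mathbf 1_{[0,u]},\mathcal T\mathbf 1_{[0,v]}\rangle=\int_0^1\partial_1C(x,u)\,\partial_1C(x,v)\,dx-uv .
\]
This function is symmetric and vanishes on the boundary of the square. For fixed $v$, the function $\partial_1C(\cdot,v)$ is nonincreasing with values in $[0,1]$, so it is an average of indicators $\mathbf 1_{[0,z]}$. Hence $G(u,v)+uv$ is an average of the functions $C(z,u)$. Thus $G(\cdot,v)$ is concave and nonnegative, with slopes in an interval of length $1$.

By the Cauchy--Schwarz inequality, $\gamma=\max G>0$ is attained at a diagonal point $(p,p)$. Concavity in each variable gives $G(t,t)\ge\gamma\Lambda_p(t)^2$. Since $\xi=6\int G(t,t)\,dt$, we obtain $2\gamma\le\xi$.

We next use a standard device from the theory of reversible Markov chains: eigenvalues are bounded by any contraction estimate for a seminorm that vanishes only on constants. Let $N$ be even, and let $B_1,\dots,B_N$ be the consecutive intervals of length $1/N$. Let $\mathsf S$ be the Gram matrix of the functions $\mathcal T\mathbf 1_{B_i}$, and let $\mathsf D$ be the diagonal matrix with entries
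\[
q_i=N\gamma+\min(i,N-i).
\]
For $\phi\in\mathbb R^N$ put $[\phi]=\sum_{i<N}\abs{\phi_i-\phi_{i+1}}$.

Let $e^{(j)}$ be the vector whose first $j$ entries are $1$ and whose other entries are $0$. The vector $\delta=\mathsf Se^{(j)}$ has entries $\delta_i=G(\frac iN,\frac jN)-G(\frac{i-1}N,\frac jN)$. These are nonincreasing, and they satisfy $\delta_1-\delta_N\le1/N$ and $\sum_i\abs{\delta_i}\le2\gamma$. Summation by parts gives
\[
\sum_{i<N}\min(i,N-i)(\delta_i-\delta_{i+1})=2G\bigl(\tfrac12,\tfrac jN\bigr)\le2\gamma .
\]
As $\abs{q_i-q_{i+1}}=1$, it follows that
\[
[\mathsf{DS}e^{(j)}]\le\sum_{i<N}q_i(\delta_i-\delta_{i+1})+\sum_i\abs{\delta_i}\le5\gamma .
\]
Every $\phi$ is a constant vector plus $\sum_{j<N}(\phi_j-\phi_{j+1})e^{(j)}$, and $\mathsf S$ annihilates constant vectors. Therefore $[\mathsf{DS}\phi]\le5\gamma[\phi]$.

The matrix $\mathsf{DS}$ is similar to the positive semidefinite matrix $\mathsf D^{1/2}\mathsf S\mathsf D^{1/2}$. Its eigenvectors for nonzero eigenvalues are nonconstant, so all its eigenvalues are at most $5\gamma$. Equivalently,
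\[
\sum_{i,j}\mathsf S_{ij}f_if_j\le5\gamma\sum_if_i^2/q_i\quad\text{for all }f\in\mathbb R^N .
\]
For a Borel set $F$, take $f_i=N\,m(F\cap B_i)-\frac12$, so that $\abs{f_i}\le\frac12$. Letting $N\to\infty$ gives
\[
\norm{\mathcal T\mathbf 1_F}_2^2\le\frac{5\gamma}4\int_0^1\frac{dt}{\gamma+\min(t,1-t)}=\frac54\,\psi(2\gamma),
\]
where $\psi(z)=z\log(1+1/z)$. This function is increasing and concave. By \eqref{eq:levels}, $\xi_*(C)\le\frac{15}2\psi(\xi)$. The same bound holds for $C^\top$, so Lemma \ref{lem:split}(2) and concavity give $\omega_*(C)^2\le\frac{15}2\psi(\omega^2)$.
\end{proof}

For a lower bound it is enough to find one well-predicted set.

\begin{lem}\label{lem:set}
For every copula $C$ and every Borel set $F\subseteq[0,1]$, we have $\omega_*(C)\ge\norm{\mathcal T\mathbf 1_F}_2$.
\end{lem}

\begin{proof}
We may assume that $p=m(F)\in(0,1)$. Let $B$ be the copula whose conditional law at $y$ is uniform on $[0,p]$ for $y\in F$ and uniform on $[p,1]$ otherwise. Then $\partial_1B(y,t)=t+\Lambda_p(t)(\mathbf 1_F(y)-p)$, and hence $\partial_1(C*B)(x,t)=t+\Lambda_p(t)\,\mathcal T\mathbf 1_F(x)$. By Lemma \ref{lem:split},
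\[
2\omega_*(C)^2\ge\xi_*(C)\ge\xi(C*B)=2\norm{\mathcal T\mathbf 1_F}_2^2 . \qedhere
\]
\end{proof}

It is known from the calculus of variations that separate concavity gives poor control of mixed derivatives \cite{CFM}. The following construction produces such an effect by using many scales near one corner of the square.

\begin{thm}\label{thm:lower}
There is a constant $c>0$ such that, for every $w\in(0,1]$, some conditionally increasing copula $C$ satisfies
\[
\omega(C)=w\qquad\text{and}\qquad\omega_*(C)\ge c\,w\sqrt{\log(1+w^{-2})}.
\]
\end{thm}

\begin{proof}
Let $N\ge2$ be even, $n=N^2$ and $\eta=2^{-n}$.

\smallskip\noindent\textbf{$\bullet$ Construction.}
The functions $\tau_i(y)=\min(2^iy,1)-y$, $1\le i\le n$, are concave and vanish at $0$ and $1$. They satisfy $0\le\tau_1\le\dots\le\tau_n\le1$, $\abs{\tau_i'}\le\eta^{-1}$ and $\norm{\tau_i'}_2\le\eta^{-1/2}$. Put
\[
a=\tau_n+\frac1n\sum_{i=1}^n\tau_i,\qquad b=\frac1n\sum_{i=1}^n(-1)^i\tau_i .
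\]
Then $0\le nb\le\tau_n\le a\le2$, and $a+rb$ is concave for $0\le r\le1$. Next put
\[
\alpha(x)=1-x-(1-x/\eta)_+^2,\qquad
\beta(x)=\frac{\sin^2(2\pi Nx/\eta)}{4\pi^2}\,\mathbf 1_{[\eta/2,\eta]}(x).
\]
These functions are continuously differentiable, vanish at $0$ and $1$, and satisfy $0\le\beta\le\alpha\le1$. On $(0,\eta)$ we have $\alpha''=-2/\eta^2$ and $\abs{\beta''}\le2n/\eta^2$ a.e. So $\alpha+r\beta$ is concave for $0\le r\le1/n$. Also,
\[
\norm{\alpha'}_2^2=\frac4{3\eta}-1,\qquad\norm{\beta'}_2=\frac N{4\pi\sqrt\eta}.
\]
Let $\Phi(x,y)=\alpha(x)a(y)+\beta(x)b(y)$. It vanishes on the boundary of the square. It is concave in $y$ because $0\le\beta\le\alpha$, and concave in $x$ because $0\le b\le a/n$. Moreover, $\abs{\partial_1\partial_2\Phi}\le(4+N)\eta^{-2}\le\eta^{-3}$. Hence $C=\Pi+\varepsilon\Phi$ is a conditionally increasing copula whenever $0<\varepsilon\le\eta^3$.

\smallskip\noindent\textbf{$\bullet$ The size of $\omega$.}
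The bounds above show that $\norm{\partial_1\Phi}_2$ and $\norm{\partial_2\Phi}_2$ are at most $3\eta^{-1/2}$. On $(\eta,1)^2$ we have $\abs{\partial_1\Phi}=a(y)\ge1-y$, so $3\norm\Phi^2\ge(1-\eta)^4\ge\frac14$. Since $\omega(C)=\sqrt3\,\varepsilon\norm\Phi$, we get
\begin{equation}\label{eq:size}
\varepsilon/2\le\omega(C)\le8\varepsilon\eta^{-1/2}.
\end{equation}

\smallskip\noindent\textbf{$\bullet$ The size of $\omega_*$.}
For $1\le j\le n$, on the interval $(2^{-j-1},2^{-j})$ we have $nb'=\sum_{i=1}^j(-2)^i$, which has modulus at least $2^{j-1}$. Thus $\int\abs{b'}\ge\frac14$. Since $\int b'=0$, the set $F=\set{b'>0}$ satisfies $\int_Fb'\ge\frac18$. On the other hand, concavity gives $\abs{\int_Fa'}\le\max a\le2$. Now
\[
\mathcal T\mathbf 1_F=\varepsilon\Bigl(\alpha'\int_Fa'+\beta'\int_Fb'\Bigr).
\]
So for $N>96\pi$, Lemma \ref{lem:set} and \eqref{eq:size} yield
\[
\omega_*(C)\ge\frac\varepsilon{\sqrt\eta}\Bigl(\frac N{32\pi}-3\Bigr)\ge\frac18\Bigl(\frac N{32\pi}-3\Bigr)\omega(C).
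\]

Given a small $w$, take the largest even $N$ with $w\le2^{-3N^2-1}$. Then $N$ is of order $\sqrt{\log(1/w)}$, and by \eqref{eq:size} some $\varepsilon\le\eta^3$ gives $\omega(C)=w$. This proves the theorem for $w$ below an absolute constant. For larger $w$, take $C=wM+(1-w)\Pi$, for which $\omega_*(C)\ge\omega(C)=w$, and decrease $c$ if necessary.
\end{proof}

\section{An application: data processing and values of $\omega_*$}

By Lemma \ref{lem:split}(3), what cannot be gained by shuffling cannot be gained by any $*$-product. This extends the data processing inequality for $\xi$ from the predictor to the response.

\begin{cor}\label{cor:dpi}
Let the continuous random variables $X',X,Y,Y'$ form a Markov chain in this order.
\begin{enumerate}
\item If $C_{X,Y}$ is likelihood ordered, then $\xi(C_{X',Y'})\le\xi(C_{X,Y})$.
\item If $C_{X,Y}$ is blockwise totally positive, then $\omega_*(C_{X',Y'})\le\omega(C_{X,Y})$.
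\end{enumerate}
\end{cor}

\begin{proof}
By \cite{DNO}, $C_{X',Y'}=C_{X',X}*C_{X,Y}*C_{Y,Y'}$. So $C_{X',Y'}$ and all its two-sided shuffles have the form $A*C_{X,Y}*B$. Apply Lemma \ref{lem:split}(3) together with Theorem \ref{thm:ineq} or Theorem \ref{thm:main}.
\end{proof}

By Theorem \ref{thm:lower} and Lemma \ref{lem:split}(2), neither inequality holds for all conditionally increasing copulas, even with a constant factor on the right.

The next corollary gives the $*$-norm of further copulas, whose Sobolev norm may be strictly smaller. The case $D=M$ is \cite[Corollary 5.5]{RSS}.

\begin{cor}
Let $D$ be blockwise totally positive, $L$ a left invertible copula and $R$ a right invertible copula. Then $\norm{L*D*R}_*=\norm D$.
\end{cor}

\begin{proof}
Lemma \ref{lem:split}(3) and Theorem \ref{thm:main} give $\norm{L*D*R}_*\le\norm D_*=\norm D$. If $L'*L=M=R*R'$, then $D=L'*(L*D*R)*R'$, and Lemma \ref{lem:split}(3) gives the reverse inequality.
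\end{proof}

\begin{exam}
The Farlie--Gumbel--Morgenstern copula with parameter $\vartheta\in[-1,1]$ has density $c(x,y)=1+\vartheta(1-2x)(1-2y)$. Here
\[
c(x,y)c(x',y')-c(x,y')c(x',y)=4\vartheta(x'-x)(y'-y)
\]
and $\xi=\vartheta^2/15$. Hence $\omega_*=\abs\vartheta/\sqrt{15}$. For $\vartheta\ne0$, Corollary \ref{cor:strict}, after a reflection if $\vartheta<0$, shows that every shuffle other than those with $U,V\in\set{M,W}$ strictly lowers the Sobolev norm. The cyclic shuffles of \cite[Example 2]{RSS} are a special case.
\end{exam}

All Gaussian and Frank copulas are totally positive up to a reflection. The Gumbel--Hougaard copulas and the Clayton copulas with positive parameter are totally positive as well; see \cite{AR}. These families are symmetric, so on each of them $\omega_*=\sqrt\xi$, and the formulas for $\xi$ collected in \cite{AR} become formulas for $\omega_*$. More generally, for every blockwise totally positive copula, $\omega_*^2$ is the average of Chatterjee's coefficient in the two directions. On this class it can therefore be estimated consistently from an independent sample by the rank statistic of \cite{Cha}, with no search over permutations.

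\end{document}
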